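# Multiagent Knapsack Under Every Best Rule Is FPT in the Number of Voters When Costs or Utilities Are Unary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiagent knapsack problem Best-UK, in which each of $n$ voters scores a bundle by the total utility of her $\lambda$ favourite items in it. For $\lambda=1$ (Diverse Knapsack), Gupta, Jain, and Seetharaman gave an algorithm whose running time is $2^n$ times a polynomial in both the budget and the utilities. We extend fixed-parameter tractability in $n$ to every $\lambda$, given as part of the input. Our deterministic algorithm runs in time $\min\{(\lambda+1)^n,2^{O(n^5)}\}$ times a polynomial of fixed degree, provided that either the budget or the utilities are encoded in unary. Without this proviso the problem is NP-hard for one voter, and we give a parameterized approximation scheme instead. The main ingredient is an algorithm for multiple-choice integer programs with few rows.

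## 1 Introduction

A group that shares a budget must decide which items to buy, although its members value the items differently. Participatory budgeting is the standard example. Often a member can use only a limited number of the purchased items, and then only her favourite ones count. This leads to the following problem.

> **Best-Utilitarian Knapsack (Best-UK)**
>
> **Input:** A set $\mathscr P$ of $m$ items with costs $c(p)\in\mathbb N$, a set $\mathscr V$ of $n$ voters with utilities $\mathrm{util}_i:\mathscr P\to\mathbb N$, a budget $b$, an integer $\lambda\ge1$, and a target $u_{\rm tgt}$.
>
> **Question:** Is there a bundle of cost at most $b$ and total satisfaction at least $u_{\rm tgt}$? A voter's satisfaction is the sum of her $\lambda$ largest utilities in the bundle, or of all of them if the bundle is smaller.

Let $|I|$ be the binary length of the input and let $\bar u=\sum_i\max_p\mathrm{util}_i(p)$.

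**Background.** The Best rules are ordered weighted average rules in the sense of Skowron et al. [16]. Fluschnik et al. [10] introduced Diverse Knapsack and solved it in $n!$ times pseudopolynomial time. Gupta, Jain, and Seetharaman [11] improved this to $4^n\,\mathrm{poly}(\min\{b,\bar u\},|I|)$ and, in their Theorem 5, to $2^n\,\mathrm{poly}(b,\bar u,|I|)$. For general $\lambda$, the bound they state is superexponential in $b$. For unit costs, Bredereck et al. [1] showed that Best-UK is FPT in $n+\lambda$.

Diverse Knapsack contains Set Cover. The recent subexponential algorithms for Set Cover in [4,13] need small sets and do not address larger $\lambda$.

**A generalized model.** Best-UK is an integer program with $d=n+1$ linking rows and one choice equation per item. Let $\Delta$ be its largest entry.

- The $n$-fold algorithm of [6] has parameter dependence $(d\Delta)^{O(d^2)}$. This settles unit costs, but for unary costs the degree of the polynomial grows with $n$.
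- The algorithm of Jansen et al. [12] has dependence $(md\Delta)^{O(d)}$, with the number of blocks in the base.
- For programs with $d$ equations and variable bounds only, Chen, Mao, and Zhang [2,3] removed the quadratic exponent of Eisenbrand and Weismantel [8]; see also [7]. These results are the closest in spirit to ours. There $d$ counts all equations, so a direct application would also count our $m$ choice equations.

**Our contributions.** We prove the following theorem.

**Theorem 1.** *Best-UK, with $\lambda$ part of the input, can be solved deterministically in time*
$$\min\{(\lambda+1)^n,\ 2^{O(n^5)}\}\cdot\mathrm{poly}(\min\{b,\bar u\},|I|),$$
*where the degree of the polynomial is an absolute constant.*

The first bound is a routine dynamic program. At $\lambda=1$ it subsumes both bounds of [11] above, although it does not lower the base 2. The second bound, which is independent of $\lambda$, is the main result.

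| Rule | Running time, up to $\mathrm{poly}(\lvert I\rvert)$ | Ref. |
|---|---|---|
| $\lambda=1$ | $4^n\,\mathrm{poly}(\min\{b,\bar u\})$ | [11] |
| $\lambda=1$ | $2^n\,\mathrm{poly}(b,\bar u)$ | [11] |
| $\lambda=1$ | $2^n\min\{b,\bar u\}$ | Lemma 7 |
| any $\lambda$ | $2^{O(n^5)}\mathrm{poly}(\min\{b,\bar u\})$ | Theorem 1 |
| any $\lambda$, factor $1-\varepsilon$ | $2^{O(n^5)}\mathrm{poly}(1/\varepsilon)$ | Corollary 2 |

Two known facts delimit the theorem. If costs and utilities are both binary, Best-UK with one voter contains Knapsack [11]. The analogous Median rule is W[1]-hard in $n$ for $\lambda>1$, even with unit costs [1].

The proof draws on several existing ideas. We use Macbeath regions and their engulfing property [9,15]. Dissociated generators and sets of items reserved to correct a sum come from the structure theory of subset sums [5,17]. A recursion over windows whose work is charged to a potential appears in [3]. The only substantial result that we use without proof is Lenstra's theorem.

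**Preliminaries.** We assume that $\lambda\le m$, that $b,\bar u\ge1$, and that every item costs at most $b$. For $Y\subseteq\mathscr V$, let $\chi(Y)$ be its characteristic vector and let $\mathrm{util}_Y=\sum_{i\in Y}\mathrm{util}_i$. A sequence of vectors is *dissociated* if its subset sums are distinct. Equivalently, no nontrivial $\{-1,0,1\}$-combination of it vanishes.

For $A\subseteq\mathbb R^k$, write $\#A=|A\cap\mathbb Z^k|$. If $A$ is compact, convex, and symmetric about $0$, and $C\ge1$, then
$$\#(CA)\le(4C+1)^k\,\#A. \tag{1}$$
Indeed, by comparing volumes, $(4C+1)^k$ translates of $A/2$ cover $CA$. Each of them contains at most $\#A$ lattice points.

Lenstra [14] showed that feasibility of a mixed-integer linear program with $k$ integer variables can be decided in $2^{O(k^3)}$ times polynomial time. By bisection, we can list the lattice points in a projection of a bounded rational polyhedron to $\mathbb R^k$ at this cost per point.

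Statements marked (†) are proved in the Appendix.

## 2 Tractability of Best-UK

We reduce Best-UK to the following problem.

> **Vector Selection**
>
> **Input:** Disjoint nonempty *blocks* $O_1,\dots,O_m$ of *options* and a target $t\in\mathbb Z^d$. Each option $o$ has a price $w(o)\in\mathbb Z$ and a vector $a(o)\in\mathbb Z^d$ with $|a(o)_i|\le\Delta_i$, where $\Delta_i\ge1$.
>
> **Task:** Find a cheapest *selection* of one option per block whose vectors sum to $t$, if one exists.

Put $K=\prod_i\Delta_i$.

**Lemma 1.** *Let $W=\min\{b,\bar u\}$. In time $2^n\mathrm{poly}(W,|I|)$, Best-UK reduces to Vector Selection with $d=n+1$ and $K\le mW$.*

*Proof.* Each item $p$ gives a block. One option skips the item and has vector and price zero. For each $Y\subseteq\mathscr V$, another option buys $p$ for use by the voters in $Y$. Each voter $i$ also gets $\lambda$ slack blocks with options $0$ and $(\chi(\{i\}),0)$. All slack options have price zero. The first $n$ coordinates of the target equal $\lambda$, so each voter uses at most $\lambda$ items.

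If $W=b$, option $(p,Y)$ has vector $(\chi(Y),c(p))$ and price $-\mathrm{util}_Y(p)$. One more slack block adds any of $0,\dots,b$ to the last coordinate, whose target is $b$. The optimum is minus the largest attainable satisfaction.

Otherwise, option $(p,Y)$ has vector $(\chi(Y),\mathrm{util}_Y(p))$ and price $c(p)$. The last slack block subtracts any of $0,\dots,m\bar u$, and the last target coordinate is $u_{\rm tgt}$. The optimum is the least cost of attaining satisfaction at least $u_{\rm tgt}$. ∎

The second bound in Theorem 1 therefore follows from the next theorem.

**Theorem 2.** *An instance of Vector Selection of binary length $L$ can be solved deterministically in time $2^{O(d^5)}(KL)^{O(1)}$.*

The idea is as follows. Dynamic programming finds the optimum once we know a selection that differs from it in few blocks. To find such a selection, we repeatedly discard options and give the remaining ones new coordinates. The optimum may use a few discarded options, so the target for the remaining options becomes uncertain, and we branch over regions of targets. A covering argument keeps the total number of targets polynomial. An exchange argument shows that the branch following the optimum always makes progress.

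### 2.1 The Algorithm

Within a block, keep only a cheapest option for each vector. If $M$ options remain, replace the price $w$ of the $i$-th by $2^Mw+2^{i-1}$. The optimum, if it exists, is now unique; call it $x$. Let $L$ be the new input length.

Fix a sufficiently large absolute constant $c_0$. Let $s$ be the least power of two with $s^{60d^2}\ge\max\{K,L,2^{c_0d^5}\}$, and put
$$R=s^{60d},\qquad N=R^d,\qquad \ell=\log_2N.$$
It suffices to run in time $N^{O(1)}$. No hidden constant below depends on $c_0$, so we may use
$$O(d^5)\le\ell,\qquad \ell^{O(d)}\le\sqrt s,\qquad \ell^{O(d^4)}\le N. \tag{2}$$

**Nodes.** A node of the recursion consists of:

- nonempty sets $A_j\subseteq O_j$;
- vectors $v(o)\in\mathbb Z^k$ for these options, distinct within each block, where $k\le9d$;
- a zonotope $Z=\sum_e[-h_e,h_e]\,e$, whose at most $8\ell^2$ integer *generators* $e$ generate the group $\mathbb Z^k$, and where each $h_e\ge R$ is a power of two;
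- a finite list $\mathcal T\subseteq\mathbb Z^k$ of targets.

Let $H$ be the convex hull of all differences $v(o)-v(o')$ with $o,o'$ in a common $A_j$. Every node satisfies two conditions.

- **(N1)** Some homomorphism $\mathbb Z^k\to\mathbb Z^d$ maps each such difference to $a(o)-a(o')$.
- **(N2)** $H\subseteq(2/R)Z$.

The root has $A_j=O_j$ and $v=a$. Its generators are the unit vectors, and $h_i$ is the power of two in $[mR\Delta_i,2mR\Delta_i)$. Its list is $\{u:|u_i-t_i|\le4R\Delta_i\text{ for all }i\}$. Thus $|\mathcal T|\le N^3$ and $\#Z\le N^{4d}$ at the root.

**The geometry of a node.** A *fractional selection* $y$ is a probability distribution on each $A_j$. We extend $v$ and $w$ linearly and write $\hat v=(v,w)$. Let
$$D=\{(v(y),\gamma): y\text{ a fractional selection},\ \gamma\ge w(y)\}.$$
We say that $y$ *lies under* each such point $(v(y),\gamma)$. Put $F(u)=\min\{\gamma:(u,\gamma)\in D\}$. The *gap* of $(u,\gamma)$ is $\gamma-F(u)$.

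For $P\in D$, the Macbeath region
$$M(P)=(D-P)\cap(P-D)$$
is a symmetric polytope. Let $M^\circ(P)$ be its projection to the first $k$ coordinates, and put
$$B(P)=M^\circ(P)\cap RH.$$

Write $P\preceq_\alpha Q$ if $Q\in\alpha P+(1-\alpha)D$. The following facts, for points of $D$, are immediate from convexity.

- **(M1)** The relation persists when $\alpha$ decreases, and $P\preceq_\alpha Q\preceq_\beta Q'$ implies $P\preceq_{\alpha\beta}Q'$.
- **(M2)** If $P\preceq_\alpha Q$, then $\alpha M(P)\subseteq M(Q)$ and $\alpha(P-Q)\in M(Q)$.
- **(M3)** If $C>1$ and $P-Q\in(C-1)M(Q)$, then $P\preceq_{1/C}Q$.
- **(M4)** If $Q$ is vertically above $P$, then $P\preceq_{1/2}Q$. If also its gap is at most twice that of $P$, then $Q\preceq_{1/2}P$.
- **(M5)** On $M(P)$, the linear part of an affine function $\Psi$ has absolute value at most $\Psi(P)-\inf_D\Psi$.

A *candidate* is a point $(u,F(u)+2^i)$ with $u\in\mathcal T$, $F(u)<\infty$, and an integer $-1\le i\le2N$.

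**The child of a candidate.** Let $Q=(u,\gamma)$ be a candidate with $\#B(Q)\le N^8$. Let $\|\cdot\|$ be the norm with unit ball $M(Q)$, taken to be infinite outside its span.

*Step 1: the centre.* Take a basic optimal solution $y^0$ of the linear program for $F(u)$. It has at most $m+k$ nonzero entries. In each block choose an option $z_j$ of mass at least $1/(k+1)$. A *move* is an option $o\in A_j\setminus\{z_j\}$. Put $\delta(o)=v(o)-v(z_j)$ and $\hat\delta(o)=\hat v(o)-\hat v(z_j)$.

*Step 2: the levels.* A *representation* of a vector writes it as a sum $\sum\pm\delta(o)$ over at most $8\ell$ moves from distinct blocks. We define nested sets $\mathcal M_h$ of moves for $h=R,2R,4R,\dots$.

Start with the moves of $\mathcal M_{h/2}$ (all moves, if $h=R$) that satisfy $\|\hat\delta(o)\|\le1/h$. For a current move $o$, greedily find a maximal family of block-disjoint representations of $\delta(o)$ by current moves. If it has fewer than $\ell h$ members, *delete* their blocks, that is, remove all current moves in them. Repeat until every current move passes this test. The result is $\mathcal M_h$.

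If $\mathcal M_R=\emptyset$, we call $Q$ *terminal* and stop. Otherwise, the *level* of a move in $\mathcal M_R$ is the largest $h$ for which it lies in $\mathcal M_h$.

*Step 3: new coordinates.* Choose a maximal dissociated subset $G_h$ of $\delta(\mathcal M_h)$. Let $G$ be the disjoint union of the sets $G_h$, and put $h_g=h$ for $g\in G_h$. By maximality, a move $o$ of level $h$ has $\delta(o)=\sum_g\phi(o)_g\,g$ for some $\phi(o)\in\{-1,0,1\}^G$ supported on $G_h$. Put $\phi(z_j)=0$ and $U=\prod_{g\in G}[-h_g,h_g]$.

A *relation* is a vector $\xi\in\mathbb Z^G$ with $\sum_g\xi_g\,g=0$. Let $V(S)$ be the real span of the relations in $U/S$. Take the first $S$ in the sequence $s^6,s^6/\ell^3,s^6/\ell^6,\dots$ such that $V(S)=V(S/\ell^3)$.

Compute an integer matrix $E$ with kernel $V(S)$ that maps $\mathbb Z^G$ onto $\mathbb Z^{k'}$. There is a homomorphism $\pi:\mathbb Z^{k'}\to\mathbb Z^k$ with $\pi E\xi=\sum_g\xi_g\,g$. Let $\kappa=\dim\ker\pi$.

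*Step 4: the child.* Let $A_j'$ consist of $z_j$ and the moves of $\mathcal M_R$ in block $j$. Put $v'=E\phi$, $Z'=EU$, and
$$\mathcal T'=\{u'\in\mathbb Z^{k'}\cap\ell^4Z':\ \pi u'+v(z)\in u+\ell^5B(Q)\}.$$
The generators of $Z'$ are the columns of $E$. Since $\pi v'(o)=v(o)-v(z_j)$ and $\phi(o)\in U/R$, vectors remain distinct within blocks, and (N1) and (N2) hold.

**Choosing the children.** A terminal candidate is *productive*. Any other candidate with $\#B(Q)\le N^8$ is productive if $h_g\,g\in\ell^5Z$ for all $g\in G$ and at least one of the following conditions **fails**:

- **(S1)** $\pi$ is injective, and $\pi\mathbb Z^{k'}$ has index at most $s$ in $\mathbb Z^k$.
- **(S2)** $(h_e/s)\,e\in\pi Z'$ for every generator $e$ of $Z$.

A candidate $Q=(u,\gamma)$ *covers* a candidate $P=(u_0,\gamma_0)$ if $P\preceq_{1/32}Q$ and $u-u_0\in RH$. For each power of two $\nu$ with $1\le\nu\le N^8$, proceed as follows.

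1. For each $u\in\mathcal T$, let $Q(u,\nu)$ be the highest productive candidate above $u$ with $\#B(Q(u,\nu))\le\nu$, if there is one.
2. Call a candidate *$\nu$-popular* if at least $\nu/(2\cdot33^k)$ of the points $Q(u,\nu)$ cover it.
3. Greedily select points $Q(u,\nu)$ until all $\nu$-popular candidates are covered.

We recurse on the child of every selected nonterminal candidate.

For each selected terminal candidate, we run a dynamic program over the original blocks. It finds a cheapest solution $y$ for which all partial sums of $a(y_j)-a(z_j)$ lie in $\prod_i[-2\ell^4R\Delta_i,\,2\ell^4R\Delta_i]$. There are at most $N^3$ states per block. The program considers every solution that differs from $z$ in at most $\ell^4R$ blocks.

We return the cheapest solution found, or report infeasibility if none is found.

### 2.2 Running Time and Correctness

**Lemma 2 (†).** *Steps 1–4 take time $N^{O(1)}$ and have the following properties.*

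1. *At most $64\ell^3h$ blocks are deleted at level $h$, and $|G|\le8\ell^2$.*
2. *We have $k'\le9d$ and $s^5\le S\le s^6$.*
3. *Every lattice point of $Z'/S$ equals $E\xi$ for an integer vector $\xi\in9\ell^2U/S$.*
4. *For $C\ge1$, at most $(5Cs^6)^\kappa$ lattice points of $CZ'$ have the same image under $\pi$.*

**Lemma 3 (†).** *The recursion has depth at most $480d^3$ and has $N^{O(1)}$ nodes. The lists at any one depth have total size at most $N^6$.*

For correctness, assume that $x$ exists. The next lemma limits how far a selection can be from a centre.

**Lemma 4 (†).** *Let $Q$ be a candidate as in Step 1. If $y$ lies under $P$ and $P\preceq_\alpha Q$, then $\sum_oy_o\|\hat\delta(o)\|\le2(k+1)^2/\alpha$.*

Put $T_0=256(9d+1)^2$. Given a set $X$ of blocks, call a selection $\bar x$ of the node *admissible* if it differs from $x$ in at most $s$ blocks outside $X$. Write $P(\bar x)=(v(\bar x),w(\bar x)+1)$. A node at depth $i$ is *faithful* if some $X$ satisfies the following.

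- **(F1)** We have $x_j\in A_j$ for $j\notin X$ and $|X|\le65i\ell^3R$. At most $i(T_0+1)R$ blocks of $X$ have $|A_j|>1$.
- **(F2)** For every admissible $\bar x$, we have $M^\circ(P(\bar x))\subseteq\ell^4Z$, and $\mathcal T$ contains all lattice points of $v(\bar x)+B(P(\bar x))$.

For $i\le480d^3+1$, the two bounds in (F1) are at most $\ell^4R/2$ and $\ell R/4$, by (2). The root is faithful with $X=\emptyset$.

The following lemma is the core of the proof.

**Lemma 5 (†).** *A faithful node has an admissible selection $\bar x$ such that, for $\bar P=P(\bar x)$, every candidate $Q$ with $\bar P\preceq_{1/4}Q\preceq_{1/4}\bar P$ and $\#B(Q)\le N^8$ is productive.*

**Lemma 6 (†).** *At a faithful node, some selected candidate either has a faithful child, or is terminal and has a centre that differs from $x$ in at most $\ell^4R$ blocks.*

*Proof of Theorem 2.* Productivity and covering can be tested by linear algebra and linear programming. By Lemmas 2 and 3, the running time is therefore $N^{O(1)}=2^{O(d^5)}(KL)^{O(1)}$.

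Every solution found is feasible. If $x$ exists, Lemma 6 gives a path of faithful nodes from the root. The path is finite, so it ends with a terminal candidate whose dynamic program finds $x$. ∎

## 3 Algorithms for Special Cases

**Small $\lambda$ and Diverse Knapsack.** Here it suffices to count the items used by each voter, much as in the multicover table of [11]. Treating the voters one at a time avoids enumerating their subsets.

**Lemma 7.** *Best-UK can be solved in time $(\lambda+1)^n\min\{b,\bar u\}\,\mathrm{poly}(|I|)$.*

*Proof.* Maintain a table $T[r,\beta]$ for $r\in\{0,\dots,\lambda\}^n$ and $0\le\beta\le b$. It stores the largest utility obtainable from the items processed so far, at cost $\beta$, when voter $i$ uses $r_i$ of them. Initially $T[0,0]=0$, and all other entries are $-\infty$.

To process item $p$, set $T_0[r,\beta]=T[r,\beta-c(p)]$. For $i=1,\dots,n$, set
$$T_i[r,\beta]=\max\{T_{i-1}[r,\beta],\ T_{i-1}[r-\chi(\{i\}),\beta]+\mathrm{util}_i(p)\}.$$
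Entries out of range are $-\infty$. By induction, $T_i$ describes the solutions that buy $p$ and offer it to the first $i$ voters. Finally, replace $T$ by $\max\{T,T_n\}$.

If $\bar u<b$, index the table by total utility, which is at most $m\bar u$, and store the least cost instead. ∎

Together with Lemma 1 and Theorem 2, this proves Theorem 1. An optimal bundle is found by binary search on $u_{\rm tgt}$.

**Profiles close to strong unanimity.** Voters with the same preference order can be merged by adding their utilities, as in [11]. The same $\lambda$ items of a bundle are best for all of them. This gives the following.

**Corollary 1.** *If all but $q$ voters have the same preference order, Best-UK can be solved in time $2^{O((q+1)^5)}\mathrm{poly}(\min\{b,\bar u\},|I|)$.*

**An approximation scheme.** Standard scaling handles binary costs and utilities together.

**Corollary 2.** *For $0<\varepsilon<1$, a bundle within the budget whose satisfaction is at least $1-\varepsilon$ times the optimum can be found in time $2^{O(n^5)}\mathrm{poly}(|I|,1/\varepsilon)$.*

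*Proof.* Let $u_{\max}$ be the largest single utility. Every item is affordable, so the optimum is at least $u_{\max}$. Round all utilities down to multiples of $\varepsilon u_{\max}/(nm)$. Each bundle loses at most $\varepsilon u_{\max}$. In these units $\bar u\le n^2m/\varepsilon$, and Theorem 1 applies. ∎

## 4 Conclusion

When costs or utilities are unary, the number of voters alone makes every Best rule tractable. We have not optimized the factor $2^{O(n^5)}$ or the degree of the polynomial, and the algorithm is not practical. It would be interesting to know whether $n^{O(n)}$, or even $2^{O(n)}$, is attainable uniformly in $\lambda$.

## Appendix: Deferred Proofs

### A.1 Proof of Lemma 2

Every move considered in Step 2 has $R\,\delta(o)\in B(Q)$. Hence signed sums of at most $R$ such vectors lie in $B(Q)$. Since $\#B(Q)\le2^{8\ell}$, no $8\ell+1$ of these vectors are dissociated.

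*Part 1.* Suppose that moves $o_1,\dots,o_{8\ell+1}$ cause successive deletions at level $h$. After the deletion caused by $o_i$, the nonzero vector $\delta(o_i)$ has no representation by the remaining moves. In particular, the block of $o_i$ has been deleted. So these moves lie in distinct blocks, and no $\delta(o_i)$ is a signed sum of later ones. Their vectors are therefore dissociated, a contradiction.

There are thus at most $8\ell$ deletions, each of at most $8\ell\cdot\ell h$ blocks. Also $\mathcal M_h$ is empty for $h>m$. So there are at most $\ell$ nonempty levels, and $|G|\le8\ell^2$.

*Part 2.* Let $k_1$ be the codimension of $V(s^6)$, and choose $k_1$ unit vectors independent modulo this space. Their integer combinations $\xi$ with coefficients in $[0,R/s^6]$ give distinct sums $\sum_g\xi_g\,g$. These sums lie in $B(Q)$, since $k_1\le s^6$. Thus
$$R^{0.9k_1}\le(R/s^6)^{k_1}\le N^8=R^{8d},$$
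and $k_1\le9d$. The increasing sequence of spaces in Step 3 repeats after at most $9d$ strict increases. Hence $k'\le9d$ and $S\ge s^6/\ell^{27d}\ge s^5$.

*Part 3.* Write the lattice point as $E\xi^0=E\xi^1$, with $\xi^0$ integral and $\xi^1\in U/S$. Then $\xi^0-\xi^1=\sum_i\mu_ir_i$ for at most $|G|$ relations $r_i\in U/S$. Take $\xi=\xi^0-\sum_i\lfloor\mu_i\rfloor r_i$.

*Part 4.* Suppose that a lattice point of $Z'/S$ lies in $\ker\pi$. Its preimage from Part 3 is a relation in $\ell^3U/S$. This relation lies in $V(S/\ell^3)=\ker E$, so the point is zero.

Distinct lattice points in one fibre of $\pi$ are therefore more than $1/S$ apart in the norm of $Z'$. Those in $CZ'$ lie in a $\kappa$-dimensional ball of radius $2C$. By comparing volumes, there are at most $(4CS+1)^\kappa$ of them.

*Running time.* Representations and dissociated sets are found by dynamic programming with sums in $B(Q)$.

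To compute $V(S)$, write $\lfloor h_g/S\rfloor=\sum_{i\le i_g}2^ib_{g,i}$ with all $b_{g,i}\in\{1,2\}$. The permitted values of $\xi_g$ are exactly the sums $\sum_i2^i\epsilon_{g,i}$ with integers $|\epsilon_{g,i}|\le b_{g,i}$. Choose the digits from the lowest position upwards, adding $\epsilon_{g,i}\,g$ to a carry vector that starts at zero. After each position, the carry must be even and is halved. At the end it must be zero.

All carries lie in $4\sum_g[-g,g]\subseteq B(Q)$. The relations in $U/S$ are therefore described by the paths of an acyclic graph of size $N^{O(1)}$, and we can maximize any linear function over them. Doing so for a basis of the orthogonal complement of the current span either enlarges the span or certifies that it is $V(S)$.

The matrix $E$ comes from a Hermite normal form. Its entries have $\ell^{O(1)}$ bits at every depth, since the relations used have entries at most $N$.

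By Part 4 and (1), $|\mathcal T'|=N^{O(1)}$, and we list it using Lenstra's theorem. The same method tests whether $\#B(Q)\le N^8$. ∎

### A.2 Proof of Lemma 3

Give a node the potential $\Phi=\#Z/R^{k/2}$. Since $Z$ has $k$ independent generators, $\#Z\ge R^k$ and $\Phi\ge1$. At the root, $\Phi\le R^{4d^2}$.

Consider a productive nonterminal candidate. Let $\sigma=k-\operatorname{rank}\pi$, so that $k'=k+\kappa-\sigma$. Productivity gives $\pi Z'\subseteq\ell^8Z$. Put $J=\pi(Z'\cap\mathbb Z^{k'})$. By Lemma 2,
$$\#Z'\le(5s^6)^\kappa|J|.$$
We bound $|J|$ by packing disjoint translates into $2\ell^8Z$, which has at most $\ell^{O(d)}\#Z$ lattice points by (1).

*Case 1: $\kappa+\sigma>0$.* Choose $\sigma$ generators of $Z$ independent modulo the real image of $\pi$. Translating $J$ by their combinations with coefficients in $\{0,\dots,R-1\}$ gives $R^\sigma$ disjoint sets. Hence
$$\Phi'/\Phi\le\ell^{O(d)}(5s^6R^{-1/2})^\kappa R^{-\sigma/2}\le R^{-(\kappa+\sigma)/4}.$$

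*Case 2: $\kappa=\sigma=0$ and (S1) fails.* The index exceeds $s$. Breadth-first search in $\mathbb Z^k/\pi\mathbb Z^{k'}$ finds $s$ distinct cosets, each represented by a signed sum of at most $s$ generators. These representatives lie in $Z$ and give $s$ disjoint translates of $J$.

*Case 3: $\kappa=\sigma=0$ and (S2) fails at $e$.* The translates of $\frac12\pi Z'$ by the lattice vectors $i(h_e/s)e$, for $0\le i<s$, are disjoint. Also $|J|\le9^k\,\#(\frac12\pi Z')$.

In the last two cases, $\Phi'/\Phi\le\ell^{O(d)}/s\le s^{-1/2}$. So the depth is at most $480d^3$. Moreover, by Case 1, the values $\kappa$ along any path sum to at most $16d^2$.

Now consider a node with $|\mathcal T|\le N^6$. It has $N^{O(1)}$ candidates. For a fixed $\nu$, each greedy step covers at least a fraction $\nu/(2\cdot33^k|\mathcal T|)$ of the popular candidates still uncovered. Thus $O(33^k\ell|\mathcal T|/\nu)$ points are selected. Summing over $\nu$,
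$$\sum_{Q\text{ selected}}\#B(Q)\le\ell^{O(d)}|\mathcal T|. \tag{3}$$

Lemma 2 and (1) give $|\mathcal T'|\le\ell^{O(d)}s^{6\kappa}\,\#B(Q)$. So the sum of $|\mathcal T'|/s^{6\kappa}$ over the children is at most $\ell^{O(d)}|\mathcal T|$. By induction on the depth, the lists at any one depth have total size at most
$$N^3\cdot\ell^{O(d^4)}\cdot s^{96d^2}\le N^6.$$
Since $\#B(Q)\ge1$, inequality (3) also bounds the number of nodes. ∎

### A.3 Proof of Lemma 4

Since $P\preceq_\alpha Q$, some fractional selection under $Q$ has mass at least $\alpha y_o$ on every option $o$. Average it with $y^0$. The result lies under $Q$. It has mass at least $\alpha y_o/2$ on $o$ and at least $1/(2(k+1))$ on each $z_j$.

Put $\epsilon=\alpha/(2(k+1))$. For all moves simultaneously, we may shift mass $\epsilon y_o$ between $o$ and its centre option in either direction. Hence every signed sum $\sum_o\pm y_o\hat\delta(o)$ has norm at most $1/\epsilon$.

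An Auerbach basis of the span of $M(Q)$ gives at most $k+1$ functionals $f_i$ of norm one with $\|\cdot\|\le\sum_i|f_i(\cdot)|$ on that span. For each $i$, a suitable choice of signs gives $\sum_oy_o|f_i(\hat\delta(o))|\le1/\epsilon$. Summing over $i$ proves the lemma. ∎

### A.4 Proof of Lemma 5

Call the blocks outside $X$ *free*, and let $u_f$ be the $v$-sum of $x$ over them. Let $y^*$ be a cheapest fractional selection on the free blocks with sum $u_f$, and let $\theta$ be an optimal dual vector. In every block, define reduced prices
$$\rho(o)=w(o)-\theta\cdot v(o)-\min_{o'\in A_j}\bigl(w(o')-\theta\cdot v(o')\bigr)\ge0.$$
Then $\rho(y^*)=0$. Let $\Psi(u,\gamma)$ be $\gamma-\theta\cdot u$ minus the sum of these minima. Thus $\Psi(\hat v(y))=\rho(y)$ for selections on all blocks, and $\Psi\ge0$ on $D$.

Let $Y$ consist of the $s$ free blocks with largest $\rho(x_j)$, or of all free blocks if there are fewer. On the free blocks, obtain $x^\circ$ from $x$ by switching each block of $Y$ to an option with $\rho=0$. Put $\tau=\rho(x^\circ)+1$. By (N2),
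$$v(x^\circ)-u_f\in(2s/R)Z. \tag{4}$$
We will extend $x^\circ$ to $X$ to obtain $\bar x$. Every such extension is admissible.

Suppose that, for the extension chosen below, a candidate $Q$ as in the lemma is not productive. By (M2) and (F2),
$$h_g\,g\in M^\circ(Q)\subseteq4M^\circ(\bar P)\subseteq4\ell^4Z. \tag{5}$$
So $G\ne\emptyset$, and both (S1) and (S2) hold. Summing over generators gives
$$Z\subseteq8\ell^2s\,\pi Z'\subseteq256\ell^4s\,M^\circ(\bar P). \tag{6}$$

The choice of extension depends on the compact convex set
$$\mathcal C=\{v(y)-u_f:\ y\text{ fractional on the free blocks},\ \rho(y)\le\tau\}.$$

**Case 1: $Z/s^4\not\subseteq\mathcal C$.** By separation, there is a linear functional $\psi$ with $\max_Z\psi=1$ and $\max_{\mathcal C}\psi\le s^{-4}$. Mixing with $y^*$ shows that every fractional $y$ on the free blocks satisfies
$$\psi(v(y)-u_f)\le s^{-4}(1+\rho(y)/\tau).$$
For $0\le\mu\le\tau s^4$, the quantity $\rho(y)-\mu\psi(v(y)-u_f)$ is therefore at least $-\tau$. At $x^\circ$ it is at most $2\tau-1$, by (4). So $x^\circ$ minimizes $\rho-\mu\,\psi\circ v$ on the free blocks up to an error of $3\tau-1$.

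Put $\mu_i=i\tau s^2$ for $0\le i\le s^2$. Let $x^i$ be a selection on $X$ that minimizes $\rho-\mu_i\,\psi\circ v$. By (F1) and (N2), the values $\psi(v(x^i))$ lie in an interval of length $\ell$. Hence some $i<s^2$ has
$$\psi(v(x^{i+1})-v(x^i))\le\ell/s^2.$$
For the multiplier $\mu_{i+1}$, the selection $x^i$ is then optimal up to an error of $\tau\ell$. Extend $x^\circ$ by $x^i$.

The point $\bar P$ now minimizes $\Psi-\mu_i\psi$ on $D$ up to $3\tau$, and $\Psi-\mu_{i+1}\psi$ up to $(3+\ell)\tau$. Apply (M5) to both functions and subtract. This gives $|\psi|\le(6+\ell)/s^2$ on $M^\circ(\bar P)$. By (6), $1\le256\ell^4(6+\ell)/s$, contradicting (2).

**Case 2: $Z/s^4\subseteq\mathcal C$.** Extend $x^\circ$ by options with $\rho=0$. We construct two different optimal solutions, which contradicts the uniqueness of $x$.

We have $\Psi(\bar P)=\tau$, and hence $\Psi(Q)\le4\tau$. Step 1 and (M5) give
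$$\rho(z)\le4(k+1)\tau,\qquad \rho(o)\le\rho(z_j)+4\tau\|\hat\delta(o)\|. \tag{7}$$

*Witnesses.* For each generator $e$ of $Z$ and each sign, take a fractional selection $y$ on the free blocks with
$$v(y)=u_f\pm\frac{h_e\,e}{4s^4},\qquad\rho(y)\le\tau/4.$$
It exists by the case assumption and mixing with $y^*$. Call these at most $16\ell^2$ selections *witnesses*.

Extend a witness by $\bar x$ on $X$, and let $P$ be its image under $\hat v$. By (4), $2v(x^\circ)-v(y)\in u_f+Z/s^4$. Also $\Psi(2\bar P-P)\ge\tau$. The case assumption gives $2\bar P-P\in D$. Hence $P\preceq_{1/2}\bar P$, and so $P\preceq_{1/8}Q$.

Define the *load* of a free block $j$ as
$$\rho(z_j)/\tau+\sum_{\text{witnesses }y}\ \sum_{o\in A_j\setminus\{z_j\}}y_o\|\hat\delta(o)\|.$$
By Lemma 4 and (7), the total load is at most $\ell^4$.

*Switches.* A representation of $g$ defines a *switch* with two states. One state uses the moves with a minus sign, and the other uses the moves with a plus sign. The other blocks of the representation take their centre options. Changing the state adds $g$ or $-g$ to the $v$-sum.

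For each $g\in G$, we reserve $2n_g$ switches with moves in $\mathcal M_{h_g}$, where $n_g=\lceil\ell^3h_g/S\rceil$. We require all switches to lie in disjoint free blocks, and each switch for $g$ to have load at most $\ell^4/h_g$.

To find them, treat the vectors $g$ in increasing order of $h=h_g$. Step 2 supplies at least $\ell h$ disjoint representations of $g$. Of these:

- at most $\ell R/4$ meet $X$, by (F1);
- at most $\ell^{O(1)}h/S\le h$ meet earlier switches;
- at most $h$ have load above $\ell^4/h$.

At least $h\ge2n_g$ remain. Start $n_g$ of the reserved switches in each state.

Let $\Gamma$ be the set of blocks of all switches. The loads of these blocks and the norms of the moves in the switches sum to at most
$$\sum_g2n_g(\ell^4+8\ell)/h_g\le\ell^{10}/S. \tag{8}$$
By (7), the blocks of $\Gamma$ contribute at most $\tau/4$ to $\rho$, whatever the states.

*Reaching the target fractionally.* Let $\mathcal C'$ be the set of vectors $v(y)-u_f$, where $y$ is fractional on the free blocks, has the initial states on $\Gamma$, and has reduced price at most $\tau/4$ outside $\Gamma$. This set is compact and convex.

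Overwrite each witness on $\Gamma$ by the initial states. By (5) and (8), $\mathcal C'$ meets each set
$$\pm\frac{h_e\,e}{4s^4}+\frac{4\ell^{14}}{S}Z.$$
We claim that $0\in\mathcal C'$. Otherwise some $\psi$ with $\max_Z\psi=1$ is negative on $\mathcal C'$. Some generator has $h_e|\psi(e)|\ge1/(8\ell^2)$. This forces $1/(32\ell^2s^4)<4\ell^{14}/S$, which is false because $S\ge s^5$.

*Rounding.* Among fractional selections on the free blocks with the initial states on $\Gamma$ and sum $u_f$, take a basic one that minimizes $\rho$. It has at most $k$ fractional blocks. Round each to an option of least reduced price in its support. The resulting selection $y$ has reduced price at most $\tau/4$ outside $\Gamma$, and $u_f-v(y)\in kH$.

By (S1), the group $\mathbb Z^k/\pi\mathbb Z^{k'}$ has order at most $s$. By comparing prefix sums, any $s$ of its elements contain a nonempty zero-sum subsequence. Repeatedly remove such subsequences from the differences $v(x_j)-v(y_j)$ of the free blocks. This leaves a set $Y^*$ of fewer than $s$ blocks with the same sum in the group.

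Reset $y$ to $x$ on $Y^*$, and stop using the switches that meet $Y^*$. The residual $u_f-v(y)$ now lies in $\pi\mathbb Z^{k'}$. By (N2) and (6), it also lies in
$$(k+s)H\subseteq(32\ell^2s^2/R)\,\pi Z'\subseteq\pi Z'/S.$$

*Correcting the sum.* Since $\pi$ is injective, Lemma 2(3) writes the residual as $\sum_g\xi_g\,g$ with integers $|\xi_g|\le9\ell^2h_g/S$. We have $n_g>|\xi_g|+s$. So changing $|\xi_g|$ switches for each $g$ makes the sum exactly $u_f$, and leaves an unused switch in each state. Changing two such opposite switches for one $g$ gives a second selection with the same sum.

Both selections have reduced price at most
$$\sum_{j\in Y^*}\rho(x_j)+\frac\tau2<\sum_{j\in Y}\rho(x_j)+\tau=\sum_{j\notin X}\rho(x_j)+1.$$
They have the same $v$-sum as $x$ on the free blocks, so differences in reduced price equal differences in price. Prices are integers, so neither selection is more expensive than $x$ on these blocks.

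Extend both by the original options of $x$ on $X$. By (N1), both extensions have $a$-sum $t$. They are two different optimal solutions, a contradiction. ∎

### A.5 Proof of Lemma 6

Take $\bar x$ and $\bar P$ from Lemma 5. Put $u_0=v(\bar x)$ and $\beta=\#(B(\bar P)/2)$. By (F2), $\beta\le|\mathcal T|\le N^6$.

*A suitable candidate is selected.* Let $u$ be a lattice point of $u_0+B(\bar P)/2$. It belongs to $\mathcal T$. Choose $P_u\in\bar P+M(\bar P)/2$ above $u$. Then
$$\bar P\preceq_{1/2}P_u\preceq_{2/3}\bar P.$$
The gap is concave and nonnegative on $D$, so the gap of $P_u$ is between $1/2$ and $3/2$ times that of $\bar P$. The latter lies in $[1,2^{N+2}]$. Rounding the gap of $P_u$ up to a power of two therefore gives a candidate $Q_u$. By (M1) and (M4),
$$\bar P\preceq_{1/4}Q_u\preceq_{1/4}\bar P.$$
By (M2) and (1), $\#B(Q_u)\le33^k\beta\le N^7$. Lemma 5 shows that $Q_u$ is productive.

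Let $\nu$ be the power of two in $[33^k\beta,\,2\cdot33^k\beta)$. For each of the $\beta$ points $u$, the candidate $Q(u,\nu)$ exists and is at least as high as $Q_u$. Hence
$$Q_{u_0}\preceq_{1/4}\bar P\preceq_{1/4}Q_u\preceq_{1/2}Q(u,\nu),$$
and $Q(u,\nu)$ covers $Q_{u_0}$. So $Q_{u_0}$ is $\nu$-popular, and some selected $Q=(u,\gamma)$ covers it. This candidate satisfies
$$\bar P\preceq_{1/128}Q,\qquad u-u_0\in RH.$$

*Condition (F1).* By Lemma 4, the moves used by $\bar x$ have total norm at most $T_0$. Define $A'_j$ as in Step 4, also when $Q$ is terminal, and put
$$X'=X\cup\{j:\bar x_j\ne x_j\}\cup\{j:\bar x_j\notin A_j'\}.$$
The second set adds at most $s$ blocks. A block in the third set is of one of two kinds.

- Its move has norm above $1/R$. There are at most $T_0R$ such blocks.
- It was deleted at level $R$. There are at most $64\ell^3R$ such blocks, and each has $|A'_j|=1$.

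This proves (F1) at the next depth. If $Q$ is terminal, then $x$ equals $z$ outside $X'$, and we are done.

*Condition (F2).* Let $\bar x'$ be admissible in the child. Let $P'$ be its point $P(\bar x')$ in the child, and let $P''$ be its point in the parent. The selections $\bar x'$ and $\bar x$ differ only on $X'$ and on at most $s$ other blocks. Every move retained in the child has norm at most $1/R$. Therefore
$$\|P''-Q\|\le128+T_0+(\ell R/4+s)/R\le\ell-1,$$
and $P''\preceq_{1/\ell}Q$ by (M3). Also $v(\bar x')-u\in(|X'|+s+R)H$. It follows that
$$v(\bar x')-u\in\ell^4B(Q). \tag{9}$$

The map $(u',\gamma')\mapsto(\pi u'+v(z),\gamma')$ sends the child's set $D'$ into $D$ and sends $P'$ to $P''$. Moreover, $\pi H'\subseteq H$. By (M2),
$$\pi B(P')\subseteq\ell B(Q). \tag{10}$$

Finally, let $y$ be a fractional selection of the child under a point $P_1\in P'+M(P')$. Then $P_1\preceq_{1/2}P'$, so the image $P_2$ of $P_1$ in the parent satisfies $P_2\preceq_{1/(2\ell)}Q$. Lemma 4 gives $\sum_oy_o\|\hat\delta(o)\|\le\ell^2$.

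A move of level $h$ either has norm above $1/(2h)$ or lies in a block deleted at level $2h$. The mass of $y$ at level $h$ is thus at most
$$2h\ell^2+128\ell^3h\le\ell^4h.$$
Hence $\phi(y)\in\ell^4U$, and we obtain
$$v'(\bar x')+M^\circ(P')\subseteq\ell^4Z'. \tag{11}$$
By symmetry, (11) implies $M^\circ(P')\subseteq\ell^4Z'$. Since $\pi v'(\bar x')+v(z)=v(\bar x')$, relations (9)–(11) place every lattice point of $v'(\bar x')+B(P')$ in $\mathcal T'$. The child is faithful. ∎
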